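\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Jointly Actuated LQ Two-Person Non-zero-Sum Games with Random Coefficients and Drift Controls:\\ Closed-Loop Nash Equilibria and the Osgood Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the coupled backward stochastic Riccati equations that describe closed-loop Nash equilibria of two-person linear quadratic (LQ) games with random coefficients. The weights satisfy the standard positivity conditions, the controls enter only the drift, and the two players together actuate every direction of the state. We prove that the equations are uniquely solvable, in every dimension and on every finite horizon, if the conditional increments of the matrices $B_iR_i^{-1}B_i^\top$ obey an Osgood modulus. Here $B_i$ and $R_i$ are the input matrix and control weight of player $i$. The other matrices need only be bounded and adapted, and no smallness or symmetry is required. The result extends to difference games with a small time step. The regularity condition is exact: for every concave modulus that violates Osgood's condition, we construct a game of this class with no equilibrium in linear feedback strategies. Further examples show that joint actuation cannot be dropped, and that random coefficients can destroy the equilibrium even when the state equation contains no noise.
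\end{abstract}

\section{Introduction}

The Nash equilibria of an LQ game are described by coupled Riccati equations, as Starr and Ho \cite{SH} observed. These equations are quadratic, so the main question is whether their solutions survive on a prescribed horizon. A single controller can always choose to do nothing, and this bounds the solution. In a game the cost of doing nothing depends on the opponent's feedback, which is itself unknown.

For one controller and random coefficients the theory is well developed. Bismut \cite{Bi} introduced the backward stochastic Riccati equation, Tang \cite{Ta} solved it with controls in the diffusion, and Sun, Xiong and Yong \cite{SXY} treated indefinite weights. For games with deterministic coefficients, Papavassilopoulos and Cruz \cite{PC} and Freiling, Jank and Abou-Kandil \cite{FJA} gave sufficient conditions for solvability of the closed-loop equations. Sun and Yong \cite{SY} characterized closed-loop equilibria of stochastic LQ games by such equations. For games with random coefficients, Hamad\`ene \cite{Ha} obtained open-loop equilibria under commutation hypotheses, and Tang, Li and Xiong \cite{TLX} studied zero-sum games through scalar Riccati equations. Global results are also known for systems of scalar value functions, with non-degenerate noise and payoffs of less than quadratic growth \cite{BF,XZ,Ja,Wa}. They do not cover the matrix system considered here.

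Our starting point is the work of Wu, Li and Meng \cite{WLM} on difference games with random coefficients. They represent open-loop equilibria through stochastic Riccati equations whose solvability is assumed, and they defer the closed-loop problem. They ask for existence conditions that can be checked, and in particular how regular the random matrices must be. For open-loop equilibria regularity cannot be the answer, since existence already fails for constant matrices (Remark \ref{rmk:ol}).

\textbf{We answer the regularity question for closed-loop equilibria of jointly actuated games with drift controls.} Write $S_i=B_iR_i^{-1}B_i^\top$. Joint actuation means that $S_1+S_2$ is uniformly positive definite. It holds, for example, when each player steers the velocity of her own part of the state. Under the standard positivity assumptions on the weights, the contributions are the following.
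\begin{itemize}
\item A jointly actuated game has a unique closed-loop equilibrium on every finite horizon if $(S_1,S_2)$ has a conditional modulus $\varpi$ with $\int_0^1dh/\varpi(h)=\infty$ (Theorem \ref{thm:main}). This covers It\^o processes with bounded characteristics and Markov regime switching. If each $S_i$ is uniformly positive definite, any modulus suffices. Theorem \ref{thm:disc} gives existence for difference games with a small step.
\item For every concave modulus with $\int_0^1dh/\varpi(h)<\infty$, some jointly actuated game with that modulus has no closed-loop equilibrium. Without joint actuation, existence can fail even for constant $S_i$ (Theorem \ref{thm:sharp}). These examples have deterministic coefficients and multiplicative state noise.
\item Existence can also fail with no noise in the state equation, for random input matrices that are H\"older continuous of any given order below $1/2$ (Theorem \ref{thm:random}).
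\end{itemize}
We know of no earlier global existence theorem for this matrix system with random coefficients that is free of smallness and symmetry conditions. Controls in the diffusion, which \cite{WLM} allows, are not treated.

The proof rests on a trace identity in which each player's Riccati matrix is weighted mainly by the \emph{opponent's} matrix $S_j$. The other tools are borrowed. Lyapunov functions for systems of backward equations appear in \cite{BF,XZ}, and conditional time averaging in \cite{Ku}. Smoothing a coefficient on a scale adapted to the solution, and testing sharpness by resonant oscillations, go back to Colombini, De Giorgi and Spagnolo \cite{CDS}. Del Santo and Prizzi \cite{DP} found an Osgood threshold for backward parabolic uniqueness. Weinberger \cite{We} showed that averaging can cause blow-up in reaction-diffusion systems.

Section 2 formulates the game. Section 3 reduces it to the Riccati system. Section 4 proves global solvability, Section 5 gives the counterexamples, and Section 6 concludes.

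\section{Problem Statement}

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions and carry a scalar $\mathbb F$-Brownian motion $W$. The filtration may be larger than that of $W$. We fix $T>0$ and write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. The symmetric and the non-negative definite $n\times n$ matrices are denoted by $\mathcal S^n$ and $\mathcal S^n_+$. The symbol $|\cdot|$ is the Euclidean norm of a vector, a matrix or a pair of matrices. The spaces $L^2_{\mathbb F}$ and $L^\infty_{\mathbb F}$ consist of the square-integrable and the bounded progressively measurable processes. The index $i\in\{1,2\}$ denotes a player and $j$ her opponent.

The state $X\in\R^n$ and the controls $u_i\in\R^{m_i}$ satisfy
\begin{equation}\label{eq:state}
dX=(AX+B_1u_1+B_2u_2+b)\,ds+(DX+\sigma)\,dW,\qquad X(t)=x,
\end{equation}
where $x$ is $\mathcal F_t$-measurable and square-integrable. Player $i$ minimizes
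\begin{equation}\label{eq:cost}
\begin{split}
\mathcal J_i=\frac12\E\Big\{&\langle G_iX(T),X(T)\rangle+2\langle g_i,X(T)\rangle\\
&+\int_t^T\big[\langle Q_iX,X\rangle+2\langle L_iX,u_i\rangle+\langle R_iu_i,u_i\rangle+2\langle q_i,X\rangle+2\langle\rho_i,u_i\rangle\big]ds\Big\}.
\end{split}
\end{equation}

\begin{ass}\label{ass:1}
$A,B_i,D,\sigma,Q_i,L_i,R_i\in L^\infty_{\mathbb F}$ and $b,q_i,\rho_i\in L^2_{\mathbb F}$. The variables $G_i$ and $g_i$ are $\mathcal F_T$-measurable, $G_i$ is bounded and $g_i$ is square-integrable.
\end{ass}

\begin{ass}\label{ass:2}
$G_i,Q_i,R_i$ are symmetric, and for some $\delta>0$,
\[
G_i\succeq0,\qquad R_i\succeq\delta I,\qquad Q_i-L_i^\top R_i^{-1}L_i\succeq0 .
\]
\end{ass}

Put $S_i=B_iR_i^{-1}B_i^\top$ and $S=(S_1,S_2)$.

\begin{ass}[Joint actuation]\label{ass:3}
$S_1(t)+S_2(t)\succeq\delta I$ a.s.\ for every $t$, after decreasing $\delta$ if necessary.
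\end{ass}

\begin{defn}
A \emph{modulus} is a continuous, concave, non-decreasing function $\varpi$ on $[0,\infty)$ that vanishes exactly at $0$. It is an \emph{Osgood modulus} if $\int_0^1dh/\varpi(h)=\infty$. We say that $S$ has \emph{conditional modulus} $\varpi$ if
\begin{equation}\label{eq:mod}
\big|\E_s[S(t)-S(s)]\big|+\E_s|S(t)-S(s)|^2\le\varpi(t-s)\quad\text{a.s.},\qquad 0\le s\le t\le T.
\end{equation}
\end{defn}

Condition \eqref{eq:mod} holds with $\varpi(h)=Ch$ if $B_i,R_i$ are It\^o processes with bounded drift and diffusion. The same is true if they are functions of a finite-state $\mathbb F$-Markov chain with bounded rates. If all paths of $S$ have modulus of continuity $\varpi$, then \eqref{eq:mod} holds with a multiple of $\varpi$. In particular, uniformly log-Lipschitz paths give an Osgood modulus.

A \emph{closed-loop strategy} of player $i$ is a pair $(\Theta_i,v_i)\in L^\infty_{\mathbb F}\times L^2_{\mathbb F}$, applied as $u_i=\Theta_iX+v_i$.

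\begin{pro}\label{pro}
Find closed-loop strategies with the following property. For every initial pair $(t,x)$ and each $i$, the control generated by $(\Theta_i,v_i)$ minimizes $\mathcal J_i$ over all $u_i\in L^2_{\mathbb F}$ when $u_j=\Theta_jX+v_j$. Such strategies form a closed-loop Nash equilibrium.
\end{pro}

The substitution $u_i=\tilde u_i-R_i^{-1}(L_iX+\rho_i)$ is a bijection of strategies, and also of the controls available against a fixed strategy. It removes $L_i$ and $\rho_i$, replaces $Q_i$ by $Q_i-L_i^\top R_i^{-1}L_i$, and changes $A,b,q_i$. It preserves $B_i$, $R_i$ and all the assumptions. From now on we therefore take
\[
L_i=0,\qquad\rho_i=0,\qquad Q_i\succeq0 .
\]
We let $K$ be a common bound for $|A|,|B_i|,|D|,|Q_i|,|R_i|,|(G_1,G_2)|$ and $|S|$.

\begin{rmk}\label{rmk:ol}
Open-loop equilibria need not exist under these assumptions; compare \cite{Ei}. Take $T=1$, $dX^i=u_i\,ds$ and $\mathcal J_i=\frac12\E[(X^i(1)-2X^j(1))^2+\int_0^1u_i^2\,ds]$. An open-loop equilibrium satisfies $u_i(s)=-\E_s[X^i(1)-2X^j(1)]$. Adding the two equations, integrating and taking expectations gives $x^1+x^2=0$ for a deterministic initial state $x$. So there is no equilibrium from any other such state. In the one-step version of this game the matrix $\Upsilon$ of \cite{WLM} is singular, although Assumptions 2.1--2.3 there hold.
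\end{rmk}

\section{Closed-Loop Nash Equilibria and Stochastic Riccati Equations}

This section shows that Problem \ref{pro} is equivalent to a Riccati system. The arguments are standard; see \cite{Bi,SY}. For $P=(P_1,P_2)$ define
\begin{align}
\cN_i(S,P)&=P_iS_iP_i+P_iS_jP_j+P_jS_jP_i,\\
\cL_A(P_i,\Lambda_i)&=A^\top P_i+P_iA+D^\top P_iD+D^\top\Lambda_i+\Lambda_iD .
\end{align}
The coupled stochastic Riccati equations are
\begin{equation}\label{eq:ric}
-dP_i=\big[\cL_A(P_i,\Lambda_i)+Q_i-\cN_i(S,P)\big]ds-dM_i,\qquad P_i(T)=G_i .
\end{equation}
A \emph{bounded solution} consists of bounded adapted c\`adl\`ag $\mathcal S^n$-valued processes $P_i$ and square-integrable martingales $M_i$, with $\Lambda_i$ defined by $d\langle M_i,W\rangle=\Lambda_i\,ds$.

A backward equation of this form has a unique square-integrable solution when its generator is uniformly Lipschitz and its data are square-integrable \cite{EPQ}. By truncating $\cN$, we see that \eqref{eq:ric} has at most one bounded solution on any interval $[t,T]$.

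We also use the following representation. Let $\hat A$, $\hat Q$ and $Y(t)$ be bounded, and let $Y$ solve the linear equation with generator $\cL_{\hat A}+\hat Q$. It\^o's formula gives
\begin{equation}\label{eq:rep}
Y(s)=\E_s\Big[\Psi_{s,t}^\top Y(t)\Psi_{s,t}+\int_s^t\Psi_{s,r}^\top\hat Q\,\Psi_{s,r}\,dr\Big],
\end{equation}
where $d_r\Psi_{s,r}=(\hat A\,dr+D\,dW)\Psi_{s,r}$ and $\Psi_{s,s}=I$.

\begin{lem}\label{lem:local}
Let Assumptions \ref{ass:1}--\ref{ass:2} hold. For every $\lambda\ge1$ there is $\tau_0(\lambda)>0$ with the following property. Given $t\le T$ and $\mathcal F_t$-measurable data $P(t)\in(\mathcal S^n_+)^2$ with $|P(t)|\le\lambda/2$, the differential equation in \eqref{eq:ric} has a solution on $[(t-\tau_0)^+,t]$ with $P_i\succeq0$ and $|P|\le\lambda$.
\end{lem}

\begin{proof}
Consider the adapted c\`adl\`ag pairs $\tilde P$ on this interval with $\tilde P_i\succeq0$ and $|\tilde P|\le\lambda$. They form a complete space under the essential supremum norm. Map $\tilde P$ to the pair $P$ given by \eqref{eq:rep} with
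\[
\hat A=A-S_1\tilde P_1-S_2\tilde P_2,\qquad\hat Q=Q_i+\tilde P_iS_i\tilde P_i .
\]
Then $P_i\succeq0$. For $\tau_0\le1$, the usual estimates for linear equations give
\[
\E_s|\Psi_{s,r}-I|^2\le C_\lambda\tau_0,\qquad
\E_s|\Psi_{s,r}-\Psi'_{s,r}|^2\le C_\lambda\tau_0^2\|\tilde P-\tilde P'\|_\infty^2 .
\]
For small $\tau_0$ the map is therefore a contraction of the space into itself. Its fixed point solves the equation.
\end{proof}

\begin{lem}\label{lem:best}
Let Assumptions \ref{ass:1}--\ref{ass:2} hold. Fix a strategy $(\Theta_j,v_j)$, and put $A_i=A+B_j\Theta_j$ and $b_i=b+B_jv_j$. The equations
\begin{align}
-dP_i&=\big[\cL_{A_i}(P_i,\Lambda_i)+Q_i-P_iS_iP_i\big]ds-dM_i,\label{eq:one}\\
-d\phi_i&=\big[(A_i-S_iP_i)^\top\phi_i+D^\top\zeta_i+(D^\top P_i+\Lambda_i)\sigma+P_ib_i+q_i\big]ds-d\tilde M_i,\label{eq:phi}
\end{align}
with $P_i(T)=G_i$, $\phi_i(T)=g_i$ and $d\langle\tilde M_i,W\rangle=\zeta_i\,ds$, have a unique solution with $P_i$ bounded and $\phi_i$ square-integrable. A control of player $i$ is optimal if and only if
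\begin{equation}\label{eq:br}
u_i=-R_i^{-1}B_i^\top(P_iX+\phi_i)\quad\text{a.e.}
\end{equation}
\end{lem}

\begin{proof}
Lemma \ref{lem:local}, with $A_i$ in place of $A$ and the opponent's data set to zero, gives local non-negative solutions of \eqref{eq:one}. Formula \eqref{eq:rep} with $\hat A=A_i$ and $\hat Q=Q_i-P_iS_iP_i\preceq Q_i$ bounds them uniformly. Hence they extend to $[0,T]$. Equation \eqref{eq:phi} is then Lipschitz, and its data are square-integrable because $\sigma$ is bounded.

Apply It\^o's formula to $\langle P_iX+2\phi_i,X\rangle$. The supremum of this process is integrable, so localization gives
\[
\mathcal J_i=c_i+\frac12\E\int_t^T\big|R_i^{1/2}\big(u_i+R_i^{-1}B_i^\top(P_iX+\phi_i)\big)\big|^2ds ,
\]
where $c_i$ does not depend on $u_i$. The feedback \eqref{eq:br} is admissible and makes the integral vanish.
\end{proof}

\begin{thm}\label{thm:equiv}
Let Assumptions \ref{ass:1}--\ref{ass:2} hold. A closed-loop Nash equilibrium exists if and only if \eqref{eq:ric} has a bounded solution on $[0,T]$. The equilibrium is then unique up to null sets, and
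\begin{equation}\label{eq:feedback}
\Theta_i=-R_i^{-1}B_i^\top P_i,\qquad v_i=-R_i^{-1}B_i^\top\phi_i .
\end{equation}
Here $(\phi_1,\phi_2)$ solves the linear system \eqref{eq:phi} with $A_i=A-S_jP_j$ and $b_i=b-S_j\phi_j$.
\end{thm}

\begin{proof}
\textbf{Sufficiency.} Given a bounded solution, the linear system for $(\phi_1,\phi_2)$ is uniquely solvable. Define the strategies by \eqref{eq:feedback}. Then \eqref{eq:one} coincides with \eqref{eq:ric}, and Lemma \ref{lem:best} shows that each strategy is optimal against the other.

\textbf{Necessity.} Given an equilibrium, let $P_i,\phi_i$ be as in Lemma \ref{lem:best}. The equilibrium state starting from $(0,x)$ is $X^x=\Phi x+X^0$, where $\Phi$ is an invertible fundamental matrix. By \eqref{eq:br},
\[
(\Theta_i+R_i^{-1}B_i^\top P_i)X^x+v_i+R_i^{-1}B_i^\top\phi_i=0\quad\text{a.e.}
\]
Taking for $x$ the origin and the coordinate vectors yields \eqref{eq:feedback}. So $P$ solves \eqref{eq:ric}. Uniqueness of $P$ and $\phi$ gives uniqueness of the equilibrium.
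\end{proof}

\section{Global Solvability of the Stochastic Riccati Equations}

We first find a function that is dissipated by the quadratic terms when $S$ is frozen. We then estimate the effect of the motion of $S$.

\subsection{A Trace Identity}

Write $\bar S=S_1+S_2$ and define
\begin{gather*}
V(S,P)=\tr\big((S_1+3S_2)P_1\big)+\tr\big((S_2+3S_1)P_2\big),\qquad
F(S,P)=\sum_i\tr(\bar SP_i\bar SP_i),\\
\cD_i=\tr(\bar SP_iS_iP_i),\qquad \cD(S,P)=\cD_1+\cD_2 .
\end{gather*}
We write $\partial_PV[\cN]$ for the derivative of $V$ with respect to $P$ in the direction $\cN(S,P)=(\cN_1,\cN_2)$, and similarly for other functions.

\begin{lem}\label{lem:trace}
For all $S_1,S_2,P_1,P_2\in\mathcal S^n_+$,
\begin{align}
\partial_PV[\cN]&=\cD+2\big|S_1^{1/2}(P_1+P_2)S_2^{1/2}\big|^2+6\sum_i\tr(S_iP_1S_iP_2)\ \ge\ \cD,\label{eq:tr1}\\
\partial_PF[\cN]&\ge-2V\cD.\label{eq:tr2}
\end{align}
Moreover, $0\le F\le V^2$.
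\end{lem}

\begin{proof}
We use repeatedly that the trace of a product of two non-negative definite matrices is non-negative. Put $Y_i=S_1^{1/2}P_iS_2^{1/2}$. Then
\[
\tr(S_jP_iS_iP_i)=|Y_i|^2,\qquad \tr(S_iP_iS_jP_j)=\langle Y_1,Y_2\rangle .
\]
Since $S_i+3S_j=\bar S+2S_j$, it follows that
\[
\tr\big((S_i+3S_j)\cN_i\big)=\cD_i+2|Y_i|^2+2\langle Y_1,Y_2\rangle+6\tr(S_jP_iS_jP_j).
\]
Summing over $i$ proves \eqref{eq:tr1}.

Next,
\[
\tr(\bar SP_i\bar S\cN_i)=\tr(\bar SP_i\bar S\cdot P_iS_iP_i)+2\tr(S_jP_i\bar SP_iS_j\cdot P_j)+2\tr(S_iP_i\bar SP_iS_jP_j).
\]
The first two traces are non-negative. The third is the trace of
\[
\big(S_i^{1/2}P_i\bar S^{1/2}\big)\big(\bar S^{1/2}P_iS_j^{1/2}\big)\big(S_j^{1/2}P_jS_i^{1/2}\big).
\]
The norms of these factors are at most $\cD_i^{1/2}$, $\tr(\bar SP_i)$ and $\cD_j^{1/2}$, respectively. Hence
\[
\tr(\bar SP_i\bar S\cN_i)\ge-\tr(\bar SP_i)\,\cD .
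\]
Now $\partial_PF[\cN]=2\sum_i\tr(\bar SP_i\bar S\cN_i)$ and $\sum_i\tr(\bar SP_i)\le V$, which gives \eqref{eq:tr2}. The last claim follows from $0\le\tr(\bar SP_i\bar SP_i)\le(\tr\bar SP_i)^2$.
\end{proof}

\subsection{The A Priori Estimate and the Existence Theorem}

The function $V$ controls the size of $P$. We add a small multiple of $F$, whose convexity controls the martingale part of $P$.

\begin{lem}\label{lem:apriori}
Let Assumptions \ref{ass:1}--\ref{ass:3} hold, and let $S$ have conditional modulus $\varpi$. There are constants $\kappa>2$, $\lambda_0\ge1$ and $c>0$, depending only on $n,K,\delta,\varpi$, with the following property. Let $\lambda\ge\lambda_0$ and
\[
0\le t-s\le\tau_1(\lambda):=\frac{c}{\lambda\,\varpi(1/\lambda)} .
\]
Suppose that $P$ solves the differential equation in \eqref{eq:ric} on $[s,t]$, with $P_i\succeq0$, $|P|\le\lambda$ and $|P(t)|\le\lambda/\kappa$. Then $|P(s)|\le\lambda/2$.

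If $S_1,S_2\succeq\delta I$, the same statement holds with $\tau_1(\lambda):=c$.
\end{lem}

\begin{proof}
The constants $C,C_1,\Gamma$ below depend only on $n,K,\delta$.

\emph{Step 1: Smoothing of $S$.} Extend $S$ and $\mathbb F$ constantly beyond $T$. For $h\in(0,1]$ set
\[
\Sigma(r)=\frac1h\,\E_r\int_r^{r+h}S(r')\,dr',\qquad \Xi(r)=\frac1h\,\E_r[S(r+h)-S(r)].
\]
The tower property shows that $\Sigma-\int_0^\cdot\Xi\,dr$ is a bounded martingale. We take a progressive version of $\Xi$ and a c\`adl\`ag version of $\Sigma$. By \eqref{eq:mod},
\begin{equation}\label{eq:smooth}
|\Sigma-S|\le\varpi(h),\qquad|\Xi|\le\frac{\varpi(h)}h,\qquad
\E_s|\Sigma(t)-\Sigma(s)|^2\le3\varpi(t-s)+6\varpi(h)^2 .
\end{equation}
The pair $(\Sigma,P)$ takes its values in the compact convex set
\[
\mathcal K=\big\{(Z,P)\in(\mathcal S^n_+)^2\times(\mathcal S^n_+)^2:\ Z_1+Z_2\succeq\delta I,\ |Z|\le K,\ |P|\le\lambda\big\}.
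\]
On this set, $\delta|P|\le V(Z,P)\le4K|P|$.

\emph{Step 2: A convex Lyapunov function.} Let $\theta=1/(16K)$ and
\[
U(Z,P)=V(Z,P)+\frac\theta\lambda F(Z,P)+\Gamma\lambda\,|Z-\Sigma(s)|^2 .
\]
On $\mathcal K$ we have $2\theta V/\lambda\le1/2$. Lemma \ref{lem:trace} therefore gives
\begin{equation}\label{eq:diss}
\partial_PU[\cN(Z,P)]\ge\tfrac12\cD(Z,P).
\end{equation}
For symmetric $p_i$ we have $\tr(\bar Zp_i\bar Zp_i)\ge\delta^2|p_i|^2$, where $\bar Z=Z_1+Z_2$. So the second derivative of $V+\theta F/\lambda$ in a direction $(z,p)$ is at least
\[
\frac{2\theta\delta^2}\lambda|p|^2-C|z||p|-C\lambda|z|^2 .
\]
By Young's inequality we can fix $\Gamma$ so that, on $\mathcal K$,
\begin{equation}\label{eq:convex}
\nabla^2U[(z,p),(z,p)]\ge\frac{\theta\delta^2}\lambda|p|^2,\qquad|\partial_PU|\le C,\qquad|\partial_ZU|\le C\lambda .
\end{equation}

\emph{Step 3: It\^o's formula.} Write $U_r=U(\Sigma(r),P(r))$. By \eqref{eq:convex} and the convexity of $\mathcal K$, the second-order and jump terms in It\^o's formula together are at least $\frac{\theta\delta^2}{2\lambda}$ times the quadratic variation of $M$ over $(s,t]$. The conditional expectation of that variation is at least $\E_s\int_s^t|\Lambda|^2dr$. The stochastic integrals are martingales, because their integrands are bounded. Hence
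\[
\E_sU_t-U_s\ge\E_s\int_s^t\Big(\partial_PU[\cN(S,P)]-C\lambda|\Xi|-C(\lambda+|\Lambda|)+\frac{\theta\delta^2}{2\lambda}|\Lambda|^2\Big)dr,
\]
where the derivative of $U$ is evaluated at $(\Sigma,P)$.

The terms containing $\Lambda$ add up to at least $-C\lambda$. Since $\cN$ is linear in $S$, \eqref{eq:smooth} and \eqref{eq:diss} give
\[
\partial_PU[\cN(S,P)]\ge\tfrac12\cD(\Sigma,P)-C_1\varpi(h)|P|^2 .
\]
We also have $U_s\ge\delta|P(s)|$ and $U_t\le5K\lambda/\kappa+\Gamma\lambda|\Sigma(t)-\Sigma(s)|^2$. Combining these bounds,
\begin{equation}\label{eq:key}
\begin{split}
\delta|P(s)|\le{}&C\lambda\Big[\frac1\kappa+\varpi(t-s)+\varpi(h)^2+(t-s)\Big(1+\frac{\varpi(h)}h\Big)\Big]\\
&+\E_s\int_s^t\Big(C_1\varpi(h)|P|^2-\tfrac12\cD(\Sigma,P)\Big)dr .
\end{split}
\end{equation}

\emph{Step 4: Choice of $h$.} In the general case take $h=1/\lambda$. Then $(t-s)\varpi(h)/h\le c$, so the last integral is at most $C_1c\lambda$. Concavity gives $\varpi(h)/h\ge\varpi(1)$, so $t-s\le c/\varpi(1)$. For $\kappa,\lambda_0$ large and $c$ small, the right side of \eqref{eq:key} is at most $\delta\lambda/2$.

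If $S_1,S_2\succeq\delta I$, the same holds for $\Sigma$, and $\cD(\Sigma,P)\ge\delta^2|P|^2$. Fix $h$, independently of $\lambda$, with $C_1\varpi(h)\le\delta^2/2$ and $C\varpi(h)^2\le\delta/4$. The last integral is then non-positive. It remains to take $\kappa$ large and $c$ small.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:1}--\ref{ass:3} hold, and let $S$ have conditional modulus $\varpi$. Suppose that either
\begin{itemize}
\item[(i)] $\varpi$ is an Osgood modulus, or
\item[(ii)] $S_1,S_2\succeq\delta I$.
\end{itemize}
Then \eqref{eq:ric} has a unique bounded solution on $[0,T]$. It is non-negative definite, and its bound depends only on $n,K,\delta,\varpi,T$. The game has a unique closed-loop Nash equilibrium, given by \eqref{eq:feedback}.
\end{thm}

\begin{proof}
Let $\lambda\ge\lambda_0$, and suppose that a non-negative solution has been constructed on $[t,T]$ with $|P(t)|\le\lambda/\kappa$. Lemma \ref{lem:local} extends it backward by $\tau_0(\lambda)$, with bound $\lambda$. Lemma \ref{lem:apriori} improves this bound to $\lambda/2$ at all times within $\tau_1(\lambda)$ of $t$. We can therefore repeat the extension. After finitely many steps we reach $(t-\tau_1(\lambda))^+$ with $|P|\le\lambda/2$.

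At that time the hypothesis holds again with $\kappa\lambda$ in place of $\lambda$. Starting from $T$, we thus use the levels $\lambda_l=\kappa^l\max(\lambda_0,K)$, $l\ge1$. It suffices to show that $\sum_l\tau_1(\lambda_l)=\infty$. This is clear in case (ii). In case (i), put $h_l=1/\lambda_l$. Then
\[
\sum_l\tau_1(\lambda_l)=c\sum_l\frac{h_l}{\varpi(h_l)}\ge\frac c{\kappa-1}\sum_l\int_{h_l}^{\kappa h_l}\frac{dh}{\varpi(h)}=\infty .
\]
So time $0$ is reached after finitely many levels. Theorem \ref{thm:equiv} gives the equilibrium.
\end{proof}

\subsection{Difference Games with a Small Time Step}

We now use the discrete-time framework of \cite{WLM}. Let $(\mathcal F_k)_{k\ge-1}$ be a filtration, and in this subsection write $\E_k=\E[\,\cdot\mid\mathcal F_{k-1}]$. Let $\omega_k$ be $\mathcal F_k$-measurable, with $\E_k\omega_k=0$ and $\E_k\omega_k^2=1$. For $\varepsilon=T/N$ consider
\begin{gather*}
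x_{k+1}=x_k+\varepsilon(A_kx_k+B_{1,k}u_{1,k}+B_{2,k}u_{2,k})+\sqrt\varepsilon\,D_kx_k\omega_k,\\
\mathcal J_i=\frac12\E\Big\{\langle G_ix_N,x_N\rangle+\varepsilon\sum_{k<N}\big[\langle Q_{i,k}x_k,x_k\rangle+\langle R_{i,k}u_{i,k},u_{i,k}\rangle\big]\Big\}.
\end{gather*}
The coefficients and controls at step $k$ are $\mathcal F_{k-1}$-measurable, and $G_i$ is $\mathcal F_{N-1}$-measurable. Closed-loop equilibria are defined as in Problem \ref{pro}.

\begin{thm}\label{thm:disc}
Suppose that the coefficients are bounded by $K$ and satisfy Assumptions \ref{ass:2}--\ref{ass:3}. Suppose also that, for an Osgood modulus $\varpi$,
\[
\big|\E_k[S(l)-S(k)]\big|+\E_k|S(l)-S(k)|^2\le\varpi((l-k)\varepsilon),\qquad k\le l<N,
\]
where $S(k)$ is the value of $S$ at step $k$. Then for $N\ge N_0$ the game has a closed-loop Nash equilibrium with gains bounded by $C_0$. The constants $N_0$ and $C_0$ depend only on the dimensions and on $K,\delta,\varpi,T$.
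\end{thm}

\begin{proof}
We construct the value matrices backward from $P_i(N)=G_i$. Suppose that $P(k+1)$ is non-negative and bounded by $\lambda/2$, where $\lambda\ge1$. The constants in $O(\cdot)$ may depend on $\lambda$, but not on $N$ or on the noise. We omit the index $k$ from the coefficients.

The stage problem of each player is strictly convex in her own control. The first-order conditions are
\[
R_iu_i+B_i^\top\E_k[P_i(k+1)x_{k+1}]=0 .
\]
Their matrix is $\diag(R_1,R_2)+O(\varepsilon)$. For small $\varepsilon$ they have a unique solution $u_i=\Theta_ix_k$, with $\Theta_i=-R_i^{-1}B_i^\top\E_kP_i(k+1)+O(\sqrt\varepsilon)$. Put
\begin{gather*}
\Phi=I+\varepsilon(A+B_1\Theta_1+B_2\Theta_2)+\sqrt\varepsilon D\omega_k,\\
P_i(k)=\E_k[\Phi^\top P_i(k+1)\Phi]+\varepsilon(Q_i+\Theta_i^\top R_i\Theta_i)\succeq0 .
\end{gather*}
Then $P(k)=\E_kP(k+1)+O(\sqrt\varepsilon)$, so $|P(k)|\le\lambda$ for small $\varepsilon$. Set $\Lambda_i=\varepsilon^{-1/2}\E_k[P_i(k+1)\omega_k]$. Expanding the product gives
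\[
\E_kP_i(k+1)-P_i(k)=\varepsilon\big[\cN_i(S(k),P(k))-D^\top\Lambda_i-\Lambda_iD+r_i\big].
\]
Here $|r_i|\le C\lambda+O(\sqrt\varepsilon)$, with $C$ independent of $\lambda$, because $|\E_k[P_i(k+1)\omega_k^2]|\le\lambda$. By the Cauchy--Schwarz inequality, $\E_k|P(k+1)-P(k)|^2\ge\varepsilon|\Lambda|^2$.

Extend $S$ constantly beyond $N-1$. Let $h=1/\lambda$ and $m=\lceil h/\varepsilon\rceil$, and put $\Sigma(k)=\frac1m\sum_{l=k}^{k+m-1}\E_kS(l)$. Then $|\Sigma(k)-S(k)|\le\varpi(h)$, and concavity gives
\[
|\E_k\Sigma(k+1)-\Sigma(k)|\le\varpi(m\varepsilon)/m\le\varepsilon\varpi(h)/h .
\]
Apply Taylor's formula to $U(\Sigma,P)$ over each step, use \eqref{eq:convex}, and sum. This yields \eqref{eq:key} with a sum in place of the integral. Hence Lemma \ref{lem:apriori} holds on the grid whenever $\varepsilon$ is small in terms of $\lambda$, with constants independent of $N$.

As in Theorem \ref{thm:main}, choose finitely many levels $\lambda_l$ with $\sum_l\tau_1(\lambda_l)\ge T+1$. Rounding to the grid loses at most $\varepsilon$ per level. For $N$ large in terms of these levels, the recursion reaches $k=0$ with a uniform bound. Dynamic programming shows that the gains $\Theta_i$ form an equilibrium.
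\end{proof}

\section{Sharpness of the Assumptions}

In each example below we exhibit a solution of \eqref{eq:ric} that is bounded on $[t,T]$ for every $t>0$ and unbounded as $t\downarrow0$. By uniqueness, there is then no bounded solution on $[0,T]$. By Theorem \ref{thm:equiv}, there is no closed-loop Nash equilibrium. All inhomogeneous terms and the weights $Q_i$ are zero. A dot denotes the \emph{backward} derivative $-d/dt$.

\subsection{Necessity of Osgood's Condition}

\begin{thm}\label{thm:sharp}
\begin{itemize}
\item[(i)] Let $\varpi$ be a modulus with $\int_0^1dh/\varpi(h)<\infty$. There is a game with $n=4$ and deterministic coefficients that satisfies Assumptions \ref{ass:1}--\ref{ass:3} and \eqref{eq:mod}, and has no closed-loop Nash equilibrium.
\item[(ii)] There is a game with $n=10$, deterministic coefficients and constant $B_i,R_i$ that satisfies Assumptions \ref{ass:1}--\ref{ass:2}, and has no closed-loop Nash equilibrium.
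\end{itemize}
Consequently, all games satisfying Assumptions \ref{ass:1}--\ref{ass:3} with conditional modulus $\varpi$ have a closed-loop Nash equilibrium if and only if $\varpi$ is an Osgood modulus.
\end{thm}

\begin{proof}
Put $\nu=0$ in case (i). In case (ii) put $\nu=1$ and $\varpi(h)=\sqrt h$.

\emph{Step 1: Two rotating vectors.} Let $T=\int_0^{1/32}dh/\varpi(h)$, and define $z=z(t)\in(0,1/32]$ by $t=\int_0^zdh/\varpi(h)$. Thus $\dot z=-\varpi(z)$. Set
\[
e=\begin{pmatrix}\cos(1/z)\\ \sin(1/z)\end{pmatrix},\qquad
f=\begin{pmatrix}-\sin(1/z)\\ \cos(1/z)\end{pmatrix},\qquad
w=\frac{\varpi(z)}{z^2},\qquad a=8z .
\]
Then $\dot e=wf$, $\dot f=-we$ and $\dot a=-8z^2w$. The backward derivative of $z^{-4}$ is $\frac12awz^{-4}$. Define
\begin{gather*}
H=z^{2\nu}\big(I-2a(ef^\top+fe^\top)\big),\qquad
\beta=z^4\sqrt{w/a}\,f,\qquad
\mu=\Big(\frac{(1+56z^2)w}{az^{2\nu}}\Big)^{1/2},\\
\ell=z^{-4}(e+af),\qquad m=\mu f,\qquad r=z^{2\nu}\mu^2+2\dot\mu/\mu+2aw .
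\end{gather*}
Since $a\le1/4$, we have $H\succeq\frac12z^{2\nu}I$. Direct computation gives
\[
(\beta^\top\ell)^2=aw,\quad(\beta^\top\ell)(\beta^\top m)=z^4w\mu,\quad
\ell^\top Hm=-z^{2\nu-4}a\mu,\quad m^\top Hm=z^{2\nu}\mu^2,
\]
and
\[
\dot\ell=-\tfrac12aw\,\ell+z^{-4}(1+56z^2)w\,f,\qquad
\dot m=(\dot\mu/\mu+aw)\,m-z^4w\mu\,\ell .
\]
Therefore, almost everywhere,
\begin{equation}\label{eq:lm}
\begin{aligned}
\dot\ell&=-\tfrac12(\beta^\top\ell)^2\ell-(\ell^\top Hm)\,m,\\
\dot m&=\tfrac12(r-m^\top Hm)\,m-(\beta^\top\ell)(\beta^\top m)\,\ell .
\end{aligned}
\end{equation}

Concavity implies that $\varpi$ is locally Lipschitz on $(0,\infty)$, with $0\le z\varpi'/\varpi\le1$. Hence
\[
\frac{2\dot\mu}\mu=\frac{\varpi(z)}z\Big(3+2\nu-\frac{z\varpi'(z)}{\varpi(z)}-\frac{112z^2}{1+56z^2}\Big)\in\Big[0,\frac{5\varpi(z)}z\Big].
\]
It follows that $0\le r\le Cz^{-3}$. Also $\mu^2\le Cz^{-3-2\nu}$. So the matrix $D_0=z^4\mu\sqrt r\,ef^\top$ is bounded. It satisfies $D_0^\top\ell=\sqrt r\,m$ and $D_0^\top m=0$.

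\emph{Step 2: The game.} On $\R^2\times\R^2$ take $A=0$, $R_i=I_3$ and
\[
B_1=\begin{pmatrix}\beta&0\\0&H^{1/2}\end{pmatrix},\qquad
B_2=\begin{pmatrix}H^{1/2}&0\\0&\beta\end{pmatrix},\qquad
D=\begin{pmatrix}0&D_0\\D_0&0\end{pmatrix}.
\]
The $B_i$ extend continuously to $t=0$. Put
\[
P_1=\diag(\ell\ell^\top,mm^\top),\qquad P_2=\diag(mm^\top,\ell\ell^\top),\qquad G_i=P_i(T).
\]
Then $D^\top P_1D=\diag(0,rmm^\top)$, and symmetrically for $P_2$. Equations \eqref{eq:lm} give $\dot P_i=D^\top P_iD-\cN_i(S,P)$ in each block. Thus $P$ solves \eqref{eq:ric} on $(0,T]$ with $M_i=0$. It is unbounded, since $|P_i|\ge z^{-8}$.

\emph{Step 3: Proof of (i).} Here $S_1+S_2\succeq I/2$. We have $|\beta|^2=z^5\varpi(z)/8$, so $|d\beta/dz|\le Cz^{1/2}$ and $\beta$ is Lipschitz in time. Moreover,
\[
|H-I|\le Cz,\qquad|\dot H|\le C\varpi(z)/z .
\]
Consider a time interval of length $h$. On the part where $z\le h$, the oscillation of $H$ is at most $Ch\le C'\varpi(h)$. On the part where $z\ge h$, concavity gives $|\dot H|\le C\varpi(h)/h$. So $S$ has modulus of continuity $C\varpi$. Finally, multiply $R_i,G_i,P_i$ by one large constant. This divides $S$ by that constant and preserves \eqref{eq:ric}, so \eqref{eq:mod} holds.

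\emph{Step 4: Proof of (ii).} For $\nu=1$, both $d\beta/dz$ and $dH^{1/2}/dz$ are bounded. Hence $B_1,B_2$ are Lipschitz in time. Introduce states $y_i\in\R^3$ with $dy_i=u_i\,dt$, and put $Y=X-B_1y_1-B_2y_2$. Then
\[
dY=(\dot B_1y_1+\dot B_2y_2)\,dt+D(Y+B_1y_1+B_2y_2)\,dW .
\]
The system for $(Y,y_1,y_2)\in\R^{10}$ has bounded matrices $\hat A,\hat D$ and constant input matrices $\hat B_i$. The matrix $\Pi=(I\ \ B_1\ \ B_2)$ satisfies $\dot\Pi=\Pi\hat A$, $\Pi\hat D=D\Pi$ and $\Pi\hat B_i=B_i$. So $\Pi^\top P_i\Pi$ solves the Riccati equations of the enlarged game, whose terminal weights we take to be its values at $T$. This solution is unbounded.
\end{proof}

\begin{rmk}
In case (i) the gains on $(0,T]$ are forced by Theorem \ref{thm:equiv}, and their norm is at least $\mu^2$. Since $\int_0^T\mu^2dt\ge\int_0^{1/32}dz/(8z^3)=\infty$, they are not even integrable.

Case (ii) also shows that Theorem \ref{thm:main}(i) does not extend to three players. Add a player with $B_3=R_3=I$ and zero state weights. The game becomes jointly actuated, with constant matrices $S_i$. Her only optimal strategy is zero, so there is still no equilibrium.
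\end{rmk}

\subsection{Non-existence Caused by Random Coefficients Alone}

The next construction uses small loops of the input matrices to raise one player's cost and lower the other's. A fair coin decides who is favored. Before the coin is tossed, both expected costs have increased.

\begin{thm}\label{thm:random}
There are games with $n=2$, $A=D=0$, $R_i=I$, deterministic $G_i\succeq0$, and bounded $B_i$ adapted to $W$, that have no closed-loop Nash equilibrium. They can be chosen in either of the following ways.
\begin{itemize}
\item[(i)] For any given $\alpha\in(0,1/2)$, the controls are scalar, $S_1+S_2\succeq I/2$, and the paths of $B_i$ are $\alpha$-H\"older with a deterministic constant.
\item[(ii)] $S_1,S_2\succeq\delta I$ for some $\delta>0$, and the paths of $B_i$ are smooth on $(0,T]$.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: Loops.} Fix smooth $1$-periodic functions $\xi_0,\eta_0$ that vanish near the integers and satisfy $\int_0^1\eta_0\xi_0'=1$. For a large integer $N$ put $\xi=\xi_0/\sqrt N$, $\eta=\eta_0/\sqrt N$ and $\Delta=1-\xi\eta$. For $\vartheta>0$ and $\gamma\ge0$, consider on $[0,N]$ the equations
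\begin{equation}\label{eq:y}
y_1'=\frac{2\eta\xi'}\Delta y_1-\frac{\vartheta(\eta')^2}{\Delta^2}-\frac\gamma\vartheta y_1^2,\qquad
y_2'=\frac{2\xi\eta'}\Delta y_2-\frac{\vartheta(\xi')^2}{\Delta^2}-\frac\gamma\vartheta y_2^2,
\end{equation}
with $y_1(0)=y_2(0)=1$.

For $\gamma=0$ these equations are linear. The integrals of $|\eta\xi'|$, $|\xi\eta'|$, $(\xi')^2$ and $(\eta')^2$ over $[0,N]$ are bounded uniformly in $N$. Also $\int_0^N2\eta\xi'/\Delta\to2$, and $\exp(2)>6$. By variation of constants, there are $N_0$, $\vartheta$ and $c>0$ such that
\begin{equation}\label{eq:ybounds}
c<y_i<1/c\ \text{ on }[0,N],\qquad y_1(N)>6
\end{equation}
for all $N\ge N_0$. In case (i) take $\gamma=0$. In case (ii) take $\alpha=0$, and take $\gamma\in(0,\vartheta c^2]$ so small that \eqref{eq:ybounds} still holds for $N=N_0$.

\emph{Step 2: An active interval.} Given $Z>0$, put $w=\vartheta Z$. On a time interval of length $N/w$, evaluate the functions of Step 1 at $w$ times the distance to the right endpoint. Set
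\[
a_1=\begin{pmatrix}1\\ \xi\end{pmatrix},\qquad a_2=\begin{pmatrix}\eta\\1\end{pmatrix},\qquad
p_1=-\frac{\vartheta\eta'}{y_1\Delta},\qquad p_2=-\frac{\vartheta\xi'}{y_2\Delta}.
\]
Put $P_i=Zy_ia_ia_i^\top$, and define $S_i\succeq0$ by
\begin{equation}\label{eq:gram}
a_i^\top S_ia_i=\gamma+p_i^2,\qquad a_i^\top S_ia_j=p_i,\qquad a_j^\top S_ia_j=1 .
\end{equation}
Since $a_1'=\xi'(a_2-\eta a_1)/\Delta$, we obtain
\begin{align*}
\dot P_1&=\vartheta Z^2\Big[\Big(y_1'-\frac{2\eta\xi'}\Delta y_1\Big)a_1a_1^\top+\frac{y_1\xi'}\Delta(a_1a_2^\top+a_2a_1^\top)\Big],\\
\cN_1&=Z^2\big[y_1^2(\gamma+p_1^2)a_1a_1^\top+y_1y_2p_2(a_1a_2^\top+a_2a_1^\top)\big].
\end{align*}
By \eqref{eq:y}, $\dot P_1=-\cN_1$. In the same way $\dot P_2=-\cN_2$, so $P$ solves the Riccati equations on this interval.

Let $e_1,e_2$ be the coordinate vectors. Near both endpoints,
\begin{equation}\label{eq:rest}
S_1=\diag(\gamma,1),\qquad S_2=\diag(1,\gamma).
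\end{equation}
At the right endpoint $P_i=Ze_ie_i^\top$, and at the left endpoint $P_i=Zy_i(N)e_ie_i^\top$. Exchanging both the players and the coordinates gives a mirror solution. It has the same matrices \eqref{eq:rest} and the same value at the right endpoint. At the left endpoint $y_1(N)$ and $y_2(N)$ are exchanged.

\emph{Step 3: A coin toss.} Precede the active interval by an interval of length $1/w$ on which \eqref{eq:rest} holds. The sign of the increment of $W$ over this interval selects either the original or the mirror coefficients.

On the added interval take $P_i=\pi_ie_ie_i^\top$. The cross terms in $\cN_i$ vanish, and each $\pi_i$ solves the scalar backward equation with generator $-\gamma\pi_i^2$. We solve it in the filtration of the increments of $W$ on that interval, as in Lemma \ref{lem:best}, and obtain $0\le\pi_i\le Z/c$. The initial values of $\pi_1,\pi_2$ are deterministic. They are equal by the symmetry $W\mapsto-W$. Their common value $Z'$ satisfies
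\[
Z'\ge\frac{y_1(N)+y_2(N)}2\,Z-\frac{\gamma(Z/c)^2}w\ge3Z-Z=2Z .
\]
We call the union of the two intervals a stage.

\emph{Step 4: Concatenation.} Start from $Z_0=1/\vartheta$ and $G_i=Z_0e_ie_i^\top$. Place stages one before another. Stage $k$ uses $Z=Z_k$, $w_k=\vartheta Z_k$ and $N=\lceil N_0w_k^{2\alpha}\rceil$, and it produces $Z_{k+1}=Z_k'$. Then $w_k\ge2^k$. The length of stage $k$ is at most $Cw_k^{2\alpha-1}$. These lengths have a finite sum $T$, so the stages fill $(0,T]$. The resulting solution of \eqref{eq:ric} is unbounded as $t\downarrow0$.

In case (ii), the matrices in \eqref{eq:gram} have determinant $\gamma$ and bounded entries. Hence $S_i\succeq\delta I$ for some $\delta>0$, and we take $B_i=S_i^{1/2}$.

In case (i), $S_i=B_iB_i^\top$ for the vector $B_i$ defined by $a_i^\top B_i=p_i$ and $a_j^\top B_i=1$. Outside the active intervals $B_i=e_j$. On stage $k$, for either outcome of the coin, \eqref{eq:y} and \eqref{eq:ybounds} give
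\[
|B_i-e_j|\le CN_0^{-1/2}w_k^{-\alpha},\qquad|\dot B_i|\le Cw_k^{1-\alpha}.
\]
Now $\min(w^{-\alpha},w^{1-\alpha}h)\le h^\alpha$, and $B_i=e_j$ at the ends of every stage. So $B_i$ is uniformly $\alpha$-H\"older. Enlarging $N_0$ does not affect $\vartheta$, $c$ or $C$, and it ensures $S_1+S_2\succeq I/2$.
\end{proof}

\section{Conclusion}

For jointly actuated two-person LQ games with drift controls and standard weights, the only regularity needed for a closed-loop Nash equilibrium concerns the matrices $B_iR_i^{-1}B_i^\top$. A conditional modulus for these matrices guarantees an equilibrium in every such game exactly when it satisfies Osgood's condition. Existence comes from the trace identity of Lemma \ref{lem:trace}. The counterexample comes from the non-zero solution of $z'=\varpi(z)$, $z(0)=0$.

Several questions remain: (i) the exact threshold when $D=0$, where our examples reach only H\"older exponents below $1/2$; (ii) games with controls in the diffusion; (iii) three or more players who are each fully actuated; and (iv) which under-actuated systems with constant dynamics are solvable for all random weights.

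\end{document}
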